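# Sharp Limits of Component and Variable Selection by Quadratic Gaussian Coordinate Kernel Polynomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Li and Wu proposed coordinate kernel polynomial regression and asked whether it selects interactive components and variables consistently. We study both questions for its global minimizer, with degree two, Gaussian coordinate kernels of fixed bandwidth, inputs on a cube, and a regression function in the model space. In fixed dimension the components are identifiable, but their minimax squared error from $m$ observations is of order $\sqrt{\log\log m/\log m}$, although the prediction error is nearly parametric. For regularization parameters tending to zero no faster than $m^{-1}\log^3m$, we find the exact asymptotic variance of the interaction fitted between two relevant variables that do not interact. It follows that ranking by variance can require exponentially many observations. For an additive model with $\log m$ equal effects and uniform inputs, almost all fitted main effects vanish in a tuning range where prediction is consistent. Finally, in fixed dimension, with independent irrelevant variables and regularization vanishing more slowly than $m^{-1/2}$, we find a sharp threshold for exact variable selection.

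## 1. Introduction

A regression model with interactions serves two purposes. It predicts the response, and its terms are read as statements about which factors act together. Generalization bounds address the first purpose only, because a sum of functions can be accurate while its terms are not.

Coordinate kernel polynomial regression (CKPR) was designed for both purposes by Guo, Li and Wu [8]. It learns one weight per variable, refits with a second regularization parameter, and ranks the components of the fit by their variances. The theory in [8] bounds the generalization error. The consistency of variable selection and of interactive component selection is posed in its last section as an open problem.

We determine how far that theory can be extended in these two directions for Gaussian coordinate kernels and degree two, the nonparametric model used in the experiments of [8]. We grant the method favorable conditions: the model is correct, the input density is bounded above and below on a cube, and the optimization is solved globally. Put $N_m=\log m/\log\log m$.

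* In fixed dimension, the minimax squared error for the components is of order $N_m^{-1/2}$. CKPR attains it while predicting with squared error $O(m^{-1}\log^3m)$.
* In fixed dimension, with parameters tending to zero no faster than $m^{-1}\log^3m$, the components are estimated consistently. However, smoothed copies of the main effects leak into absent interactions. We compute the leak with its exact constant. In a three-variable example, an interaction of amplitude $\theta$ is outranked by an absent one as long as $\log m=o(\theta^{-2}\log(1/\theta))$.
* In growing dimension, consistency can fail. With uniform inputs, $\log m$ equal additive effects and the tuning of Theorem 4.3, all but a vanishing fraction of the fitted main effects tend to zero.
* In fixed dimension, with independent irrelevant variables and a parameter vanishing more slowly than $m^{-1/2}$, one explicit number decides whether variable selection is exact, apart from a boundary case. At a bandwidth used in [8], two additive effects can cause every irrelevant variable to be selected.

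Section 2 describes the model and Section 3 relates our results to earlier work. The theorems are stated in Section 4 and applied to examples in Section 5. Their proofs are in the appendices.

## 2. Gaussian Coordinate Kernel Polynomial Models

### 2.1. The model space

We observe $m$ independent copies of $(\mathbf x,y)$, where $y=f^*(\mathbf x)+\epsilon$, $\mathbb E[\epsilon\mid\mathbf x]=0$, and $|\epsilon|$ is bounded by a constant. After rescaling, the coordinate kernel is $k(x,t)=e^{-(x-t)^2/2}$. The law $P$ of $\mathbf x$ has a density on $Q=I^p$, $I=[-a,a]$, lying between two positive constants. The number $a>0$ is arbitrary, so every fixed bandwidth is covered. Except in Theorem 4.3, $p\ge2$ is fixed.

We write $\|\cdot\|_P$, $\|\cdot\|_m$ and $\|\cdot\|_2$ for the $L^2$ norms of $P$, of the sample, and of Lebesgue measure on the relevant cube. Variances are taken under $P$ and supremum norms over the cube. Limits of random quantities are in probability.

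Let $k_j(\mathbf x,\mathbf t)=k(x_j,t_j)$. For $\omega=(w_1,\dots,w_p)$ in the probability simplex $\Delta$, put $G_\omega=\sum_jw_jk_j$ and
$$K_\omega=G_\omega^2=\sum_{1\le|\mathbf s|\le2}\omega_{\mathbf s}R_{\mathbf s}.$$
Here $R_{\{j\}}=k_j^2$, $\omega_{\{j\}}=w_j^2$, $R_{\{j,l\}}=k_jk_l$ and $\omega_{\{j,l\}}=2w_jw_l$. Note that $\sum_{\mathbf s}\omega_{\mathbf s}=1$.

Let $\mathcal H$ consist of the sums $f=\sum_{\mathbf s}f_{\mathbf s}$, with $f_{\mathbf s}$ in the reproducing kernel Hilbert space of $R_{\mathbf s}$. We call $f_j$ a main effect and $f_{jl}$ an interaction.

These components are determined by the values of $f$ on $Q$. Indeed, each is real analytic and vanishes at infinity in its own variables. If $f=0$ on $Q$, then $f=0$ on $\mathbb R^p$. Sending all variables except $x_j$ to infinity gives $f_j=0$, and then the same argument gives $f_{jl}=0$. Similarly, a nonzero component is not constant on $Q$, and a nonzero interaction is not additive on $Q$.

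With each component carrying the norm of its own space, define
$$\|f\|^2=\sum_{\mathbf s}\|f_{\mathbf s}\|^2,\qquad \|f\|_\omega^2=\sum_{\mathbf s}\frac{\|f_{\mathbf s}\|^2}{\omega_{\mathbf s}}\ \ge\|f\|^2,$$
where $0/0=0$. The second is the norm associated with $K_\omega$.

For $0\ne f^*\in\mathcal H$, let $S$ be the set of variables in its nonzero components. The function $\omega\mapsto\|f^*\|_\omega^2$ is decreasing and strictly convex in $(w_j)_{j\in S}$. It therefore has a unique minimizer $\omega^*\in\Delta$, whose support is $S$. Put $\Omega=\|f^*\|_{\omega^*}$.

### 2.2. The algorithm

Let
$$\Phi_\gamma(f,\omega)=\gamma^{-1}\|y-f\|_m^2+\|f\|_\omega^2,\qquad f_{\omega,\gamma}=\arg\min_f\Phi_\gamma(f,\omega).$$
The first stage of CKPR takes weights $\hat\omega$ from a global minimizer of $\Phi_\lambda$ over $\mathcal H\times\Delta$. Our $\lambda$ is the $\tilde\lambda$ of [8]. The selected variables are those with $\hat w_j>0$. The refinement stage returns $\hat f=f_{\hat\omega,\gamma}$, and the last stage ranks the components by $\operatorname{Var}\hat f_{\mathbf s}$. For components of bounded norm in fixed dimension, sample variances differ from these by $O_P(m^{-1/2})$, so either may be used.

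Put $\tau_m=m^{-1}\log^3m$. We call a regularization parameter *admissible* if it is at least $\tau_m$ and tends to zero. It may depend on the data. For comparison, the generalization term in [8, Theorem 4.2] tends to zero only when $\gamma\sqrt m\to\infty$. For small $\tau$, write
$$N(\tau)=\frac{\log(1/\tau)}{\log\log(1/\tau)},\qquad\text{so that } N_m=N(1/m).$$

### 2.3. A smoothing operator

Let $H_k$ and $H_{k^2}$ be the univariate spaces of $k$ and $k^2$. We use two standard facts. The functions $\phi_n(x)=x^ne^{-x^2/2}/\sqrt{n!}$ form an orthonormal basis of $H_k$ [14]. With $\mathcal F$ the Fourier transform,
$$\|g\|_k^2=\frac1{2\pi}\int\frac{|\mathcal Fg(\xi)|^2}{\sqrt{2\pi}\,e^{-\xi^2/2}}\,d\xi,\qquad \|g\|_{k^2}^2=\frac1{2\pi}\int\frac{|\mathcal Fg(\xi)|^2}{\sqrt{\pi}\,e^{-\xi^2/4}}\,d\xi \tag{1}$$
by [15, Chapter 10]. In particular, $H_k$ embeds continuously in $H_{k^2}$. Define
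$$Tg(x)=\sqrt{2/\pi}\int_{\mathbb R}e^{-(x-t)^2}g(t)\,dt.$$
Its Fourier multiplier is $\sqrt2e^{-\xi^2/4}$. Thus $T$ is bounded, positive and injective on $H_{k^2}$, and
$$Tk^2(\cdot,t)=k(\cdot,t),\qquad Tg(t)=\langle g,k(\cdot,t)\rangle_{k^2}. \tag{2}$$

## 3. Connections with Existing Results

The closest earlier observation is due to Lu, Boukouvalas and Hensman [10]. They showed numerically that interactions absorb main effects in the additive Gaussian processes of [7], and attributed this to non-identifiability. In the model above the components are identifiable, and the obstacle is severe ill-conditioning. We know of no earlier minimax rate or limit formula for this absorption.

The remedies are known. One can center the kernels [6, 10] or center the fitted components [9]. Selection consistency for components identified after training is proved in [11]. Our results measure the cost of omitting this step.

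Constants do not belong to the Gaussian space [14]. Dette and Zhigljavsky [5], refining work of Xu and Stein [16], quantify this through estimation of a constant mean from exact derivatives. The truncated series in Lemma A.1 corresponds to that calculation. Truncating at a degree set by the noise level is familiar from stable analytic extrapolation [4]. We need the regularized problem, with a sharp constant and a separate bound on its residual.

For linear combinations of kernels, Bach [2] derived conditions for consistent selection from the optimality conditions, in the tuning regime of Theorem 4.4. We follow that strategy, but our objective is not convex, so excluding a variable from the global minimizer needs a further argument. Ruan, Liu and Jordan [13] place the weights inside the kernel. They prove that global minimizers of the population objective then discard independent irrelevant variables. Theorem 4.4 shows that CKPR behaves differently.

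## 4. Bounds for Component and Variable Selection

Let $\mathcal P$ be the set of distributions with input law $P$, $\|f^*\|\le1$ and $|\epsilon|\le2$.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $p$, $a$ and $P$, with the following properties.*

*(i) For any estimator $\tilde f_{12}$,*
$$\liminf_{m\to\infty}\ \sup_{\mathcal P}\ \Pr\big(\|\tilde f_{12}-f^*_{12}\|_P^2\ge cN_m^{-1/2}\big)\ge\tfrac12.$$

*(ii) For CKPR with $\lambda=\gamma=\tau_m$, with probability tending to one uniformly over $\mathcal P$,*
$$\max_{\mathbf s}\|\hat f_{\mathbf s}-f^*_{\mathbf s}\|_P^2\le CN_m^{-1/2},\qquad \|\hat f-f^*\|_P^2\le \frac{C\log^3m}{m}.$$

No tuning rule, and no other estimator, can therefore recover these components uniformly at a polynomial rate. The next theorem shows that logarithmic errors also occur at individual regression functions, including purely additive ones.

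**Theorem 4.2.** *Fix $0\ne f^*\in\mathcal H$ and let $\lambda,\gamma$ be admissible. Then $\hat\omega\to\omega^*$ and $\|\hat f-f^*\|\to0$. In particular, with probability tending to one, every component present in $f^*$ is ranked above every absent one.*

*If $j,l\in S$ are distinct and $f^*_{jl}=0$, then*
$$N(\gamma)\operatorname{Var}\hat f_{jl}\ \longrightarrow\ 2\pi\operatorname{Var}\left(\frac{w_l^*}{w_j^*}\,Tf_j^*(x_j)+\frac{w_j^*}{w_l^*}\,Tf_l^*(x_l)\right). \tag{3}$$
*The limit is positive unless $f_j^*=f_l^*=0$.*

The limit does not involve the noise level. Since $N(\gamma)\le N_m$, admissible refinement cannot reduce a positive leak below order $\log\log m/\log m$.

When many variables are relevant, the interactions take over the main effects almost entirely.

**Theorem 4.3.** *Fix $0\ne g\in H_k$. Let $P$ be uniform on $I^p$ and $f^*(\mathbf x)=\sum_{j\le r}g(x_j)$, where $r\le p$ may both depend on $m$. Suppose that*
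$$\lambda,\gamma\ge\sqrt{\log(pm)/m},\qquad \max(\lambda,\gamma)\,r^2\log m\to0.$$
*Then $\|\hat f-f^*\|_P\to0$, and with probability tending to one,*
$$\frac1r\sum_{j\le r}\|\hat f_j\|_\infty^{2/3}\le C\left(\frac{N_m}{r}\right)^{1/3}. \tag{4}$$
*If $\gamma=\lambda$ and $p\ge\sqrt m$, then $N_m$ can be replaced by $1$. The constant $C$ depends only on $a$, $g$ and the noise bound.*

The right side of (4) tends to zero for $r=\lceil\log m\rceil$. By the last assertion, the components of the unrefined estimator are inconsistent in high dimension even for a fixed, sufficiently large $r$.

We turn to variable selection. With $x_q'$ an independent copy of $x_q$, define
$$\rho_q=\mathbb E\,k(x_q,x_q'),\qquad \Theta=\frac1{\Omega^2}\sum_{j\in S}\frac{\langle f_j^*,Tf_j^*\rangle_{k^2}}{(w_j^*)^3}.$$

**Theorem 4.4.** *Fix $0\ne f^*\in\mathcal H$. Suppose that each $x_q$, $q\notin S$, is independent of the remaining coordinates, and that $\lambda\to0$ and $\lambda\sqrt m\to\infty$.*

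*(i) If $q\notin S$ and $\rho_q\Theta>1$, then $\Pr(\hat w_q>0)\to1$.*

*(ii) If $\rho_q\Theta<1$ for all $q\notin S$, then $\Pr(\operatorname{supp}\hat\omega=S)\to1$.*

For additive $f^*$ we have $w_j^*\propto\|f_j^*\|^{2/3}$, and hence
$$\Theta=\sum_{j\in S}\frac{\langle f_j^*,Tf_j^*\rangle_{k^2}}{\|f_j^*\|_{k^2}^2}. \tag{5}$$
The threshold then depends on the number and shapes of the effects, and not on their amplitudes.

## 5. Examples

### 5.1. An interaction that needs exponentially many observations

Let $P$ be uniform on $I^3$. Fix $0\ne g\in H_{k^2}$ and a nonzero $\varphi$ in the space of $R_{\{1,3\}}$. For $0<\theta_m\to0$, consider
$$y=8g(x_1)+8g(x_2)+g(x_3)+\theta_m\varphi(x_1,x_3)+\epsilon.$$
The only interacting pair is $\{1,3\}$.

**Corollary 5.1.** *Let $\lambda,\gamma$ be admissible. If $\theta_m^2N_m\to0$, then*
$$\operatorname{Var}\hat f_{12}\big/\operatorname{Var}\hat f_{13}\to 32/5.$$
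*If $\theta_m^2N_m\to\infty$ and $\gamma=\tau_m$, then $\{1,3\}$ is ranked first among the pairs with probability tending to one.*

The transition is at $\log m\asymp\theta^{-2}\log(1/\theta)$. Below it, every cutoff of the ranking that keeps the true interaction also keeps a false one.

Centering removes this cost. Let $A_j$ average over $x_j\in I$, and rank the functions
$$(\mathrm{Id}-A_j)(\mathrm{Id}-A_l)\hat f_{jl}=(\mathrm{Id}-A_j)(\mathrm{Id}-A_l)\hat f.$$
Their errors are at most $\|\hat f-f^*\|_P$, which is $O_P(\sqrt{\tau_m})$ for $\lambda=\gamma=\tau_m$ by (9) below. The true pair is then ranked first whenever $m\theta_m^2/\log^3m\to\infty$.

### 5.2. Two effects that recruit every irrelevant variable

Take uniform inputs on $[0,1]^p$ and the bandwidth $\sigma=0.3$ used in [8]. Then
$$\rho_q=2\int_0^1(1-u)e^{-u^2/(2\sigma^2)}du\approx0.572.$$
Let $f^*=\sum_{j\le r}b_je^{-(x_j-t_j)^2/\sigma^2}$ with all $b_j\ne0$. By (2) and (5), $\Theta=r$. Under the tuning of Theorem 4.4, selection is asymptotically exact for $r=1$. For $2\le r<p$, the false positive rate tends to one.

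## 6. Conclusion and Discussions

For quadratic Gaussian CKPR with a correct model and admissible tuning, the component ranking is consistent in fixed dimension, and the best uniform rate for the components is logarithmic. Component estimates can be inconsistent in growing dimension. Variable selection can fail even with independent inputs. Component estimation is slow because constants lie just outside the Gaussian space: approximating them to polynomial accuracy in $m$ costs a squared norm of order only $\sqrt{N_m}$.

These results are asymptotic, and they do not contradict the small-sample experiments of [8]. Only Theorem 4.1(i) covers arbitrary tuning. We have not treated higher degrees, varying bandwidths, regression functions outside $\mathcal H$, variable selection at fixed $\lambda$, or the case $\rho_q\Theta=1$.

## References

[1] N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.*, **68** (1950), 337–404.

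[2] F. Bach, Consistency of the group lasso and multiple kernel learning, *J. Mach. Learn. Res.*, **9** (2008), 1179–1225.

[3] A. Caponnetto and E. De Vito, Optimal rates for the regularized least-squares algorithm, *Found. Comput. Math.*, **7** (2007), 331–368.

[4] L. Demanet and A. Townsend, Stable extrapolation of analytic functions, *Found. Comput. Math.*, **19** (2019), 297–331.

[5] H. Dette and A. Zhigljavsky, Reproducing kernel Hilbert spaces, polynomials and the classical moment problem, arXiv:2101.11968.

[6] N. Durrande, D. Ginsbourger, O. Roustant and L. Carraro, ANOVA kernels and RKHS of zero mean functions for model-based sensitivity analysis, *J. Multivariate Anal.*, **115** (2013), 57–67.

[7] D. Duvenaud, H. Nickisch and C. E. Rasmussen, Additive Gaussian processes, in *Advances in Neural Information Processing Systems*, 2011.

[8] X. Guo, L. Li and Q. Wu, Modeling interactive components by coordinate kernel polynomial models, *Math. Found. Comput.*, **3** (2020).

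[9] B. Lengerich, S. Tan, C.-H. Chang, G. Hooker and R. Caruana, Purifying interaction effects with the functional ANOVA, in *AISTATS*, 2020.

[10] X. Lu, A. Boukouvalas and J. Hensman, Additive Gaussian processes revisited, in *ICML*, 2022.

[11] S. Park, K. Kim and Y. Kim, SCAN: Neural additive networks for scalable high-order component selection and estimation, arXiv:2611.30452.

[12] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, **22** (1994), 1679–1706.

[13] F. Ruan, K. Liu and M. Jordan, A compositional kernel model for feature learning, arXiv:2509.14158.

[14] I. Steinwart, D. Hush and C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, *IEEE Trans. Inform. Theory*, **52** (2006), 4635–4643.

[15] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2005.

[16] W. Xu and M. L. Stein, Maximum likelihood estimation for a smooth Gaussian random field model, *SIAM/ASA J. Uncertain. Quantif.*, **5** (2017), 138–175.

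## Appendix A. Four Lemmas

Constants $c,C$ may change from line to line. Define the cost of approximating a constant by
$$M(\tau)=\min_{u\in H_k}\big\{\|u\|_k^2+\tau^{-1}\|1-u\|_2^2\big\}.$$
Let $u_\tau$ be the minimizer, and put $\nu_\tau=\tau^{-1}(1-u_\tau)\mathbf 1_I$ and $\delta(\tau)=\tau\|\nu_\tau\|_2^2$. Write $k*\nu=\int k(\cdot,t)\nu(t)\,dt$. The optimality condition is $u_\tau=k*\nu_\tau$. It gives $\|u_\tau\|_k^2=\int u_\tau\nu_\tau$, and hence
$$M(\tau)=\|u_\tau\|_k^2+\delta(\tau)=\int\nu_\tau. \tag{6}$$

**Lemma A.1.** *As $\tau\to0$, $M(\tau)\sim\sqrt{2N(\tau)/\pi}$ and $\delta(\tau)\to0$.*

*Proof.* The Taylor series of $e^{x^2/2}$ gives $1=\sum_i\beta_i\phi_i$ pointwise. The odd coefficients vanish, and $\beta_{2i}^2=\binom{2i}{i}4^{-i}\sim(\pi i)^{-1/2}$. On $I$ we have $\sum_{i\ge n}|\phi_i|\le C^n/\sqrt{n!}$. Thus $\chi_n=\sum_{i<n}\beta_i\phi_i$ satisfies
$$\|\chi_n\|_k^2\sim\sqrt{2n/\pi},\qquad \|1-\chi_n\|_\infty\le C^n/\sqrt{n!}. \tag{7}$$
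For fixed $\vartheta>0$ and $n=\lceil\vartheta N(\tau)\rceil$, we have $n!=\tau^{-\vartheta+o(1)}$ and $C^n=\tau^{-o(1)}$. Testing with $\chi_n$ for $\vartheta>1$ and letting $\vartheta\downarrow1$ proves the upper bound on $M$.

For the lower bound, write $u_\tau=\sum_i\alpha_i\phi_i$, so that $|\alpha_i|\le\sqrt M=\tau^{-o(1)}$. Take $n=\lceil N(\tau)\rceil$. By the tail bound and $\|1-u_\tau\|_2^2\le\tau M$, the polynomial
$$\sum_{i<n}(\beta_i-\alpha_i)x^i/\sqrt{i!}$$
has $L^2(I)$ norm at most $\tau^{1/2-o(1)}$. Expansion in Legendre polynomials shows that its coefficients are at most $C^n$ times this norm. For $\vartheta<1$ and $i\le\vartheta N(\tau)$, it follows that $|\alpha_i-\beta_i|\le\tau^{(1-\vartheta)/2-o(1)}$. Hence
$$M\ge\sum_{i\le\vartheta N(\tau)}\alpha_i^2\sim\sqrt{2\vartheta N(\tau)/\pi}.$$
Now let $\vartheta\uparrow1$.

To bound $\delta$, we show that local averaging reduces the residual. Put $\Xi=\sqrt{\log(1/\tau)}$. By (1) and $u_\tau=k*\nu_\tau$,
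$$\frac1{2\pi}\int_{|\xi|\le\Xi}|\mathcal F\nu_\tau|^2\le\tau^{-1/2}M.$$
Let $\kappa$ be the uniform density on $[-2/\Xi,2/\Xi]$. Its Fourier transform has modulus at most $1$ everywhere and at most $1/2$ for $|\xi|>\Xi$. Therefore
$$\tau\|\kappa*\nu_\tau\|_{L^2(\mathbb R)}^2\le\sqrt\tau M+\delta/4.$$
Put $b=1-2/(a\Xi)$ and $v(x)=(\kappa*u_\tau)(bx)$. For $x\in I$ the averaging window lies in $I$, so $1-v(x)=\tau(\kappa*\nu_\tau)(bx)$. By (1), $\|v\|_k^2\le b^{-1}\|u_\tau\|_k^2$. Testing the definition of $M$ with $v$ gives
$$bM\le(M-\delta)+\sqrt\tau M+\delta/4.$$
Thus $\frac34\delta\le(2/(a\Xi)+\sqrt\tau)M$, which tends to zero by the first part. ∎

**Lemma A.2.** *Let $h\in\mathcal H$. Let $\tilde h\in L^2(Q)$ not depend on $x_j$ for some $j\in\mathbf s$. For all small $\tau$,*
$$\|h_{\mathbf s}\|_2\le C\big(N(\tau)^{-1/4}\|h\|+\tau^{-1/4}\|h+\tilde h\|_2\big).$$

*Proof.* The kernel $k^2$ is $k$ on a rescaled interval. Apply (6) and Lemma A.1 to it at level $\tau^{1/(2p)}$, and normalize the residual. This gives $\nu\in L^2(I)$ with
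$$\int\nu=1,\qquad \|\nu\|_2\le C\tau^{-1/(4p)},\qquad \|k^2*\nu\|_{k^2}\le CN(\tau)^{-1/4}.$$
Integration against $\nu$ thus has norm at most $CN(\tau)^{-1/4}$ on $H_{k^2}$, and hence also on $H_k$.

Let $E_j$ integrate $x_j$ against $\nu$, and put $\Pi=\prod_{j\in\mathbf s}(\mathrm{Id}-E_j)\prod_{j\notin\mathbf s}E_j$. Then $\Pi\tilde h=0$, and $\Pi$ has norm at most $C\tau^{-1/4}$ on $L^2(Q)$. It annihilates $h_{\mathbf t}$ unless $\mathbf t\supseteq\mathbf s$. On expanding, every term of $\Pi h-h_{\mathbf s}$ is a component with at least one of its own variables integrated against $\nu$. So $\|\Pi h-h_{\mathbf s}\|_\infty\le CN(\tau)^{-1/4}\|h\|$. ∎

Put $|h|_\gamma^2=\|h\|^2+\gamma^{-1}\|h\|_P^2$. The next lemma is the usual effective dimension argument [3].

**Lemma A.3.** *There is a random $\eta_m\ge0$ with $\mathbb E\eta_m^2\le C/\log m$ such that, for all $\gamma\ge\tau_m$ and $f,h\in\mathcal H$,*
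$$|\langle\epsilon,h\rangle_m|\le\gamma\eta_m|h|_\gamma,\qquad |\langle f,h\rangle_m-\langle f,h\rangle_P|\le\gamma\eta_m|f|_\gamma|h|_\gamma.$$

*Proof.* Define $\Sigma$ on $\mathcal H$ by $\langle f,\Sigma h\rangle=\langle f,h\rangle_P$, and put $z_i=(\Sigma+\tau_m)^{-1/2}\sum_{\mathbf s}R_{\mathbf s}(\cdot,\mathbf x_i)$. Since $\|(\Sigma+\tau_m)^{1/2}h\|\le\sqrt\gamma|h|_\gamma$, both inequalities hold with
$$\eta_m=\tau_m^{-1/2}\Big\|\frac1m\sum_i\epsilon_iz_i\Big\|+\Big\|\frac1m\sum_iz_i\otimes z_i-\mathbb E\,z_1\otimes z_1\Big\|_{\rm HS}.$$
As $\|z_i\|^2\le C/\tau_m$, we have $\mathbb E\eta_m^2\le C\operatorname{tr}(\Sigma(\Sigma+\tau_m)^{-1})/(m\tau_m)$.

Evaluate the trace in the orthonormal basis formed by the rescaled $\phi_n$ and the products $\phi_n\otimes\phi_{n'}$. There are $O(n+1)$ elements of total degree $n$, and each contributes at most $\min(1,C2^{-n}/\tau_m)$. The trace is therefore $O(\log^2m)$. ∎

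Suppose that $\gamma\ge\tau_m$ and $\Phi_\gamma(f,\omega)\le\Phi_\gamma(f^*,\omega')$, and put $e=f-f^*$. Lemma A.3 gives
$$\gamma^{-1}\|e\|_P^2+\|f\|_\omega^2\le\|f^*\|_{\omega'}^2+2\eta_m|e|_\gamma+\eta_m|e|_\gamma^2. \tag{8}$$
The left side is at least $\frac12|e|_\gamma^2-\|f^*\|^2$. Hence, when $\eta_m\le1/4$,
$$|e|_\gamma^2\le C(1+\|f^*\|_{\omega'}^2). \tag{9}$$

**Lemma A.4.** *Let $0\ne f^*\in\mathcal H$ and let $\lambda,\gamma$ be admissible.*

*(i) $\hat\omega\to\omega^*$. This remains true if the data have regression functions $f_m^*\to f^*$ in $\mathcal H$ involving only the variables in $S$.*

*(ii) If data-dependent weights $\omega$ converge to a fixed $\omega^\circ$ that is positive on $S$, then $|f_{\omega,\gamma}-f^*|_\gamma\to0$ and $\|f_{\omega,\gamma}\|_\omega\to\|f^*\|_{\omega^\circ}$.*

*Proof.* It suffices to argue along data sequences on which $\eta_m\to0$ and the assumed limits hold. For (i), use (8) with parameter $\lambda$ and $\omega'=\omega^*$. For (ii), use $\omega'=\omega$.

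In both cases (9) shows that the error is bounded in $\mathcal H$ and tends to zero in $L^2(P)$. The embedding $\mathcal H\to L^2(P)$ is injective, so the fit $f$ converges weakly to $f^*$. Thus $\liminf\|f_{\mathbf s}\|\ge\|f^*_{\mathbf s}\|$ for every $\mathbf s$.

In (i), every limit point $\omega^\circ$ of $\hat\omega$ then satisfies $\|f^*\|_{\omega^\circ}\le\Omega$ by (8), so it equals $\omega^*$.

In (ii), each term $\|f_{\mathbf s}\|^2/\omega_{\mathbf s}$ has lower limit at least $\|f^*_{\mathbf s}\|^2/\omega^\circ_{\mathbf s}$. By (8), all these terms converge to those values and $\gamma^{-1}\|e\|_P^2\to0$. Hence $\|f_{\mathbf s}\|\to\|f^*_{\mathbf s}\|$, and the weak convergence is strong. ∎

## Appendix B. Proofs of the Theorems

*Proof of Theorem 4.1.* (i) Take $n=\lceil3N_m\rceil$ and
$$f(\mathbf x)=c_0N_m^{-1/4}k(x_1,0)\big(1-\chi_n(x_2)\big).$$
By (7), $\|f\|\le1$ for a small constant $c_0$, and $\|f\|_\infty\le m^{-3/2+o(1)}$. Its interaction $f_{12}=-c_0N_m^{-1/4}k(x_1,0)\chi_n(x_2)$ satisfies $\|f_{12}\|_P^2\ge4cN_m^{-1/2}$ for some $c>0$.

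Consider responses in $\{-1,1\}$ with regression function either $0$ or $f$. The two laws of the sample are at total variation distance at most $m\|f\|_\infty\to0$. No estimate can have squared distance less than $cN_m^{-1/2}$ from both $0$ and $f_{12}$. The two error probabilities therefore sum to at least $1-o(1)$.

(ii) Apply (9) with uniform $\omega'$. With probability $1-O(1/\log m)$, we get $\|\hat f-f^*\|\le C$ and $\|\hat f-f^*\|_P^2\le C\tau_m$. Now use Lemma A.2 with $h=\hat f-f^*$, $\tilde h=0$ and $\tau=\tau_m$. ∎

*Proof of Theorem 4.2.* Put $e=\hat f-f^*$. Lemma A.4 gives $\hat\omega\to\omega^*$ and $|e|_\gamma\to0$, which proves the first assertions.

Write $u,\nu,M,\delta$ for the objects of Lemma A.1 at level $\gamma$. Let $\mu\in L^2(I)$ satisfy $\int\mu=0$ and $\|\mu\|_2\le1$. All estimates below are uniform in $\mu$. We test the optimality of $\hat f$ in the direction
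$$h(\mathbf x)=(k*\mu)(x_j)\,\big(1-u(x_l)\big),$$
which trades a main effect against an interaction while hardly changing the fit. It satisfies $\|h\|_P^2\le C\gamma\delta$ and $|h|_\gamma^2\le CM\le C\sqrt{\log m}$. By Lemma A.3,
$$|\langle\hat f,h\rangle_{\hat\omega}|=\gamma^{-1}|\langle\epsilon-e,h\rangle_m|\le C|e|_\gamma\sqrt\delta+C\eta_m(1+|e|_\gamma)\sqrt M\to0.$$
The function $h$ has just two components. By (2) and $u=k*\nu$, the last display says that
$$\frac1{\hat w_j^2}\int\mu\,T\hat f_j-\frac1{2\hat w_j\hat w_l}\iint\hat f_{jl}(x,t)\mu(x)\nu(t)\,dx\,dt\to0. \tag{10}$$

Take the ANOVA decomposition for the uniform measure on $I^2$,
$$\hat f_{jl}(x,t)=b+\alpha(x)+\beta(t)+\zeta(x,t).$$
Since $f_{jl}^*=0$, we have $\zeta=(\mathrm{Id}-A_j)(\mathrm{Id}-A_l)e$, so $\|\zeta\|_2\le C\sqrt\gamma\,|e|_\gamma$. As $\|\nu\|_2=\sqrt{\delta/\gamma}$, the contribution of $\zeta$ to (10) tends to zero. The terms $b$ and $\beta$ contribute nothing because $\int\mu=0$. By (6), $\alpha$ contributes $M\int\alpha\mu$ to the double integral.

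Taking the supremum over $\mu$ gives
$$M\alpha\to\frac{2w_l^*}{w_j^*}(\mathrm{Id}-A_j)Tf_j^*\quad\text{in }L^2(I).$$
The same argument applies to $\beta$ with $j$ and $l$ exchanged. Also $M\|\zeta\|_2\to0$ and $M^2\sim2N(\gamma)/\pi$. This proves (3).

If the limit is zero, then $Tf_j^*$ and $Tf_l^*$ are constant on $I$. They belong to $H_{k^2}$, so they vanish. Since $T$ is injective, $f_j^*=f_l^*=0$. ∎

*Proof of Corollary 5.1.* By Lemma A.4(i), $\hat\omega\to(4,4,1)/9$. For given $(\hat\omega,\gamma)$ the fit is linear in the responses. Thus $\hat f=f'+\theta_mf''$, where $f'$ is the fit to the additive part plus noise and $f''$ is the fit to $\varphi$ without noise. Lemma A.4(ii) gives $f''\to\varphi$ in $\mathcal H$.

The proof of (3) uses nothing about the weights except their limit, so it applies to $f'$. With $V=2\pi\operatorname{Var}Tg(x_1)>0$,
$$N(\gamma)\big(\operatorname{Var}f'_{12},\operatorname{Var}f'_{13},\operatorname{Var}f'_{23}\big)\to(128V,\,20V,\,20V).$$
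If $\theta_m^2N_m\to0$, then $\theta_mf''$ is negligible on this scale, because $N(\gamma)\le N_m$. If $\theta_m^2N_m\to\infty$ and $\gamma=\tau_m$, the three variances of $\hat f$, divided by $\theta_m^2$, tend to $(0,\operatorname{Var}\varphi,0)$. ∎

*Proof of Theorem 4.3.* In this proof, constants do not depend on $p$ or $r$. Put $\|h\|_*=\sum_{\mathbf s}\|h_{\mathbf s}\|$. Then $\|h\|_*\le\|h\|_\omega$ by the Cauchy–Schwarz inequality, and $\|f^*\|_*\le Cr$.

Independent centered Hilbert space vectors of norm at most $B$ satisfy $\Pr(\|m^{-1}\sum_iZ_i\|\ge t)\le2e^{-mt^2/(2B^2)}$ [12]. Apply this to $\epsilon_iR_{\mathbf s}(\cdot,\mathbf x_i)$ and to the centered tensors $R_{\mathbf s}(\cdot,\mathbf x_i)\otimes R_{\mathbf t}(\cdot,\mathbf x_i)$, and take a union bound. With probability tending to one, for all $h$,
$$|\langle\epsilon,h\rangle_m|\le C\min(\lambda,\gamma)\|h\|_*,\qquad \big|\|h\|_m^2-\|h\|_P^2\big|\le C\min(\lambda,\gamma)\|h\|_*^2.$$

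Put $D_\gamma(f,\omega)=\gamma^{-1}\|f-f^*\|_P^2+\|f\|_\omega^2$. If $\Phi_\gamma(f,\omega)\le\Phi_\gamma(f^0,\omega^0)$, these bounds give
$$\gamma^{-1}\|f-f^*\|_m^2+\|f\|_\omega^2\le C\big(D_\gamma(f^0,\omega^0)+r^2+\|f\|_\omega\big).$$
Absorbing the last term and passing back to $\|\cdot\|_P$, we obtain
$$D_\gamma(f,\omega)\le C\big(D_\gamma(f^0,\omega^0)+r^2\big). \tag{11}$$
The same holds with $\lambda$ in place of $\gamma$.

We next construct competitors. For $\tau\le1$, the mean $\bar u_\tau$ of $u_\tau$ on $I$ is bounded below by a positive constant. Indeed, $\tau M(\tau)$ is nondecreasing, so (6) gives $2a\bar u_\tau=2a-\tau M(\tau)\ge2a-M(1)>0$.

For a probability vector $\mathbf z\le2\omega$, put $U(\mathbf x)=\sum_lz_lu_\tau(x_l)/\bar u_\tau$. Independence gives $\|1-U\|_P^2\le C\tau M(\tau)\sum_lz_l^2$. In the space of the kernel $G_\omega$, the squared norms of $U$ and $f^*$ are at most $CM(\tau)$ and $C\sum_{j\le r}w_j^{-1}$. The norm of a product in the space of $G_\omega^2$ is at most the product of these norms [1]. Since $\|f^*\|_\infty\le Cr$,
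$$D_\gamma(f^*U,\omega)\le CM(\tau)\Big(\frac{r^2\tau}{\gamma}\sum_lz_l^2+\sum_{j\le r}\frac1{w_j}\Big). \tag{12}$$

For the first stage, take $z_l=1/p$, $w_l=\frac1{2p}+\frac1{2r}\mathbf 1_{\{l\le r\}}$ and $\tau=\min(1,p\lambda)$. By (11) and (12), the fit $f^1=f_{\hat\omega,\lambda}$ satisfies
$$D_\lambda(f^1,\hat\omega)\le Cr^2M(\min(1,p\lambda))\le Cr^2\sqrt{N_m}. \tag{13}$$
In particular $\|f^1-f^*\|_P\to0$. Hence $\|(\mathrm{Id}-A_j)f^1\|_P^2\ge c$ for all $j\le r$ simultaneously. As $\sum_{\mathbf s\ni j}\hat\omega_{\mathbf s}\le2\hat w_j$,
$$c\le\Big(\sum_{\mathbf s\ni j}\|f^1_{\mathbf s}\|\Big)^2\le2\hat w_j\sum_{\mathbf s\ni j}\frac{\|f^1_{\mathbf s}\|^2}{\hat\omega_{\mathbf s}}.$$
Dividing by $\hat w_j$ and summing gives $\sum_{j\le r}\hat w_j^{-1}\le Cr^2\sqrt{N_m}$.

For the second stage, take $\mathbf z=\omega=\hat\omega$ and $\tau=\gamma$. Then (11) and (12) give $D_\gamma(\hat f,\hat\omega)\le Cr^2N_m$, so $\|\hat f-f^*\|_P\to0$. By Hölder's inequality,
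$$\sum_{j\le r}\|\hat f_j\|_\infty^{2/3}\le\sum_{j\le r}\Big(\frac{\|\hat f_j\|^2}{\hat w_j^2}\Big)^{1/3}\hat w_j^{2/3}\le\|\hat f\|_{\hat\omega}^{2/3},$$
which proves (4). If $\gamma=\lambda$ and $p\ge\sqrt m$, then $\hat f=f^1$ and $p\lambda\ge1$. In that case (13) gives $\|\hat f\|_{\hat\omega}^2\le Cr^2$. ∎

*Proof of Theorem 4.4.* We begin with arbitrary data-dependent weights $\omega\to\omega^*$. Put $f=f_{\omega,\lambda}$, $e=f-f^*$ and $c_i=(y_i-f(\mathbf x_i))/(m\lambda)$. Then $f_{\mathbf s}=\omega_{\mathbf s}\sum_ic_iR_{\mathbf s}(\cdot,\mathbf x_i)$. For a kernel $R$, write $\mathbf c[R]=\sum_{i,i'}c_ic_{i'}R(\mathbf x_i,\mathbf x_{i'})\ge0$.

Let $Z$ be a fixed bounded function with values in a Hilbert space. The sample means of $\epsilon Z(\mathbf x)$ and of $Z(\mathbf x)\otimes\sum_{\mathbf s}R_{\mathbf s}(\cdot,\mathbf x)$ have errors $O_P(m^{-1/2})$. Since $\|e\|\to0$ and $\lambda\sqrt m\to\infty$,
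$$\sum_ic_iZ(\mathbf x_i)=-\lambda^{-1}\int eZ\,dP+o_P(1). \tag{14}$$
For $q\notin S$ and $j\ne q$, take $Z=k(\cdot,x_j)\otimes(k(\cdot,x_q)-\mathbb Ek(\cdot,x_q))$. On the event $w_q=0$, the integral vanishes by independence. Thus $\mathbf c[k_jk_q]^{1/2}=(\rho_q\mathbf c[k_j])^{1/2}+o_P(1)$, and on that event
$$\mathbf c[k_qG_\omega]^{1/2}=(\rho_q\mathbf c[G_\omega])^{1/2}+o_P(1). \tag{15}$$
By (2), $\langle f_j,Tf_j\rangle_{k^2}=w_j^4\mathbf c[k_j]$. Lemma A.4 therefore gives
$$\mathbf c[G_\omega]\ge\sum_{j\in S}w_j\mathbf c[k_j]\to\Theta\Omega^2. \tag{16}$$
The inequality is an equality if $\omega$ is supported on $S$.

Now take $\omega=\hat\omega$. It minimizes $\mathbf y^\top(\mathbb K_\omega+m\lambda\mathbb I)^{-1}\mathbf y$ over $\Delta$, where $\mathbb K_\omega$ is the Gram matrix. The partial derivatives of this function are $-2\mathbf c[k_lG_\omega]$. Hence
$$\mathbf c[k_lG_{\hat\omega}]\le\mathbf c[G_{\hat\omega}^2]=\|f\|_{\hat\omega}^2\to\Omega^2\quad\text{for every }l. \tag{17}$$

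(i) On the event $\hat w_q=0$, (15)–(17) give $\rho_q\Theta\le1+o_P(1)$. If $\rho_q\Theta>1$, the probability of this event tends to zero.

(ii) Put $t=\sum_{q\notin S}\hat w_q$, which tends to zero. Let $\mathbf v$ be the restriction of $\hat\omega$ to $S$, divided by $1-t$. Let $f^0=f_{\mathbf v,\lambda}$ have coefficients $\mathbf c^0$, and put $L(h)=\sum_ic_i^0h(\mathbf x_i)$. Then $L(h)=\langle f^0,h\rangle_{\mathbf v}$ whenever $h\in\mathcal H$ involves only variables in $S$.

Split $f=f_{\rm in}+f_{\rm mix}+f_{\rm out}$ into components with all, some but not all, and none of their variables in $S$. Global optimality and convexity of the squared loss give
$$\begin{aligned}0&\ge\Phi_\lambda(f,\hat\omega)-\Phi_\lambda(f^0,\mathbf v)\ge\|f\|_{\hat\omega}^2-2L(f)+\|f^0\|_{\mathbf v}^2\\&\ge\|f_{\rm in}-f^0\|_{\mathbf v}^2+\big((1-t)^{-2}-1\big)\|f_{\rm in}\|_{\mathbf v}^2+\big(\|f_{\rm mix}\|_{\hat\omega}^2-2L(f_{\rm mix})\big)-2L(f_{\rm out}).\end{aligned}$$
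The second term is at least $2t(\Omega^2-o_P(1))$. By completing the square, the third is at least $-2(1-t)\sum_{q\notin S}\hat w_q\mathbf c^0[k_qG_{\mathbf v}]$. Applying (15) and (16) to $\mathbf v$, we get
$$L(f_{\rm out})\ge t\,\Omega^2\Big(1-\Theta\max_{q\notin S}\rho_q-o_P(1)\Big). \tag{18}$$
It remains to prove that $|L(f_{\rm out})|\le t\,o_P(1)$.

The following bounds hold with probability tending to one. By (17), $\hat w_l\mathbf c[k_qk_l]\le C$ for all $q,l$. Since $\|f_{\mathbf s}\|^2=\hat\omega_{\mathbf s}^2\mathbf c[R_{\mathbf s}]$, this yields
$$\|f_{\rm mix}\|\le Ct,\qquad \|f_{\rm out}\|\le Ct^{3/2}.$$
Let $b=\int f_{\rm out}\,dP$. Apply (14) to $\mathbf c^0$, with $Z$ the centered version of $\sum_{\mathbf s\cap S=\emptyset}R_{\mathbf s}(\cdot,\mathbf x)$. The integral again vanishes by independence, so $|L(f_{\rm out}-b)|\le t^{3/2}o_P(1)$.

For the constant term, write $N=N(\lambda)$. Apply Lemma A.2 to each component of $f_{\rm out}$, with $h=f_{\rm mix}+f_{\rm out}$, $\tilde h=f_{\rm in}-f^*$ and $\tau=\lambda$. Since $\|f-f^*\|_2\le C\sqrt\lambda$,
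$$|b|\le C\min\big(t^{3/2},\ tN^{-1/4}+\lambda^{1/4}\big)\le CtN^{-1/4}.$$
The last step uses the first bound when $t\le N^{-1/2}$ and the second otherwise.

Finally, take $n=\lceil3N\rceil$ and $j\in S$. By (7) and $\sum_i|c_i^0|\le C/\lambda$,
$$L(1)=v_j^{-2}\langle f_j^0,\chi_n\rangle_{k^2}+o_P(1).$$
The functions $N^{-1/4}\chi_n$ are bounded in $H_{k^2}$ and tend to zero on $I$, so they tend to zero weakly. Since $f_j^0\to f_j^*$ in norm, $L(1)=o_P(N^{1/4})$. Thus $|bL(1)|\le t\,o_P(1)$, as required.

Inequality (18) now forces $t=0$ with probability tending to one. The weights on $S$ are positive with probability tending to one because $\hat\omega\to\omega^*$. ∎
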